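# Nearest Neighbour Learning on Wasserstein Submanifolds and Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-nearest neighbour rule is not universally consistent on the $p$-Wasserstein space. Ponnoprat asked whether it becomes so on parametric families of measures, and in particular on exponential families. We answer this question for every $1\le p<\infty$. The rule is universally consistent on all $d$-parameter exponential families (homeomorphically parameterised) if and only if $p=1$, or $d=1$ and $p\le2$. In every other case it fails on a family of bounded densities on $[0,1]$. We also prove consistency, for all $p$, on every countable union of differentiable submanifolds of the Wasserstein space. This covers exponential families satisfying a Poincaré inequality, as well as the set of all finite Gaussian mixtures.

## 1 Introduction

Many classification tasks take a probability measure as their input, such as a colour histogram or a mixture model fitted to a population of cells. A standard method for such data is the $k$-nearest neighbour ($k$-NN) rule in a Wasserstein distance [20]. In Euclidean space, Stone's theorem [21] shows that this rule attains the Bayes risk under every data distribution. We study when this guarantee survives for measure-valued inputs.

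Let $\Lambda$ be a set of probability measures on $\mathbb R^m$ with the distance $W_p$. We observe $n$ independent samples from a Borel law on $\Lambda\times\{0,1\}$. A new measure is labelled by a majority vote among its $k_n$ nearest samples, with ties in distance resolved in favour of earlier samples. Let $R_n$ be the error probability given the sample, and let $R^*$ be the Bayes risk. The rule is *universally consistent on $\Lambda$* if, for every law and every $k_n\to\infty$ with $k_n/n\to0$, we have $\mathbb ER_n\to R^*$, and $R_n\to R^*$ almost surely when also $k_n/\log n\to\infty$.

Ponnoprat [17] showed that this fails on the space of all measures on $(0,1)$. He proved it for several smaller classes, including Gaussians when $p=2$ and finite wavelet series when $p=1$. He left open whether it holds on other parametric families, for example exponential families [17, Section 8].

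Our starting point is an idea that Antony Oliver, Roberts, Schönlieb and Thorpe [1], building on [11], used for Laplace learning. They pull the Wasserstein distance back to the parameter space of a submanifold $\{\mu_\theta\}$ and replace it locally by a tangent norm,
$$W_p(\mu_\theta,\mu_{\theta+h})=\|h\|_\theta+o(|h|).\tag{1}$$
For graph energies, the error in (1) can be absorbed into the bandwidth. The covering properties behind Stone's theorem are less stable: a bi-Lipschitz change of metric with constant arbitrarily close to one can destroy them [13].

We therefore use (1) through the dual formula for the tangent norm. It shows that finitely many test functions nearly attain the Wasserstein distance. Near-equality in Hölder's inequality then confines optimal displacements to finitely many narrow cones in $L^p$, where Stone's geometric argument applies.

### 1.1 Contributions

1. **Consistency on submanifolds.** Theorem 4.2 proves universal consistency on every countable union of differentiable Wasserstein submanifolds. They may intersect, and their dimensions may be unbounded.
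2. **The answer for exponential families.** Theorems 4.8 and 4.10 determine the pairs $(p,d)$ for which consistency holds on all $d$-parameter exponential families. In particular, the answer to Ponnoprat's question is positive for $W_1$ and negative for $W_2$.
3. **Standard models.** Section 5 deduces consistency, for every $p$, on familiar exponential families and on the set of all finite Gaussian mixtures.

The input measures are observed exactly throughout, and we do not treat $p=\infty$.

### 1.2 Related Works

**Consistency Results:** The $k$-NN rule is universally consistent on separable spaces of $\sigma$-finite metric dimension [3, 7, 8, 9, 19]. Pestov [15] recently proved the converse for complete spaces, extending a construction of Preiss [18]. These results reduce the problem to geometry, but do not decide which families of measures have the required geometry. The closest work is [17], and the Gromov–Wasserstein distance is studied in [12]. The covering theorem for Riemannian manifolds [10, Section 2.8] does not settle our question, since $W_p$ restricted to a family is usually not a geodesic distance on it.

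**Wasserstein Geometry Results:** The tangent norm goes back to Otto [14] and is developed in [2]. Finite-dimensional submanifolds were studied in [11]. Comparing displacements from a common reference measure is the idea of linearised optimal transport [23]. Proposition 4.3 refines an interpolation argument of Peyre [16]. Our counterexample exploits the known sensitivity of $W_p$, $p>1$, to regions of low density [6].

Section 2 collects the hypotheses and summarises the theorems. Section 3 recalls the tools, Section 4 contains the proofs, and Section 5 gives examples.

## 2 Assumptions and Main Results

**Assumption (Spaces).** The following hold throughout.

- **A.1** We have $1\le p<\infty$, with conjugate exponent $q$. The space $\mathcal P_p$ consists of the probability measures on $\mathbb R^m$ with finite $p$-th moment, and $D=W_p^p$.
- **A.2** The parameter set $\mathcal S\subset\mathbb R^d$ is open, and $\Lambda=\{\mu_\theta:\theta\in\mathcal S\}\subset\mathcal P_p$.

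Write $F_\phi(\theta)=\int\phi\,d\mu_\theta$. Let $V$ be the space of signed measures with total mass zero and finite first moment, with norm $\|\sigma\|_V=\sup\{\int\phi\,d\sigma:\operatorname{Lip}\phi\le1\}$.

**Assumption (Differentiability at $\theta$).**

- **B.1** ($p>1$) Every $F_\phi$ with $\phi\in C_c^\infty(\mathbb R^m)$ is differentiable at $\theta$, and
$$\|h\|_\theta=\sup\{\nabla F_\phi(\theta)\cdot h:\ \phi\in C_c^\infty,\ \|\nabla\phi\|_{L^q(\mu_\theta)}\le1\}$$
is finite and positive for $h\ne0$.
- **B.2** ($p>1$) As $h\to0$, $W_p(\mu_\theta,\mu_{\theta+h})\le\|h\|_\theta+o(|h|)$.
- **B.3** ($p=1$) There is an injective linear map $L_\theta:\mathbb R^d\to V$ with $\|\mu_{\theta+h}-\mu_\theta-L_\theta h\|_V=o(|h|)$.

We call $\Lambda$ a *differentiable submanifold* if the conditions for the given $p$ hold at every $\theta$. No uniformity in $\theta$ is required, and the parameterisation need not be injective.

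**Assumption (Exponential family).**

- **C.1** The set $\mathcal S$ is convex and $\mu_\theta\propto e^{\theta\cdot T}\nu$, where $\nu$ is a nonzero $\sigma$-finite measure and $T:\mathbb R^m\to\mathbb R^d$ is Borel. For $h\ne0$, the function $h\cdot T$ is not $\nu$-a.e. constant.
- **C.2** The map $\theta\mapsto\mu_\theta$ is a homeomorphism onto $\Lambda$.

**Remark 2.1.** By compactness, C.2 holds whenever $\mathcal S$ is relatively compact in a larger parameter set satisfying A.2 and C.1. It also holds whenever $T$ is continuous $\nu$-a.e. To see this, take a continuous cut-off $\chi\ge0$ with large compact support. If $\mu_{\theta_n}\to\mu_\theta$, the mean of $T$ under the normalised measure $\chi(T)\mu_{\theta_n}$ converges to its value at $\theta$. This mean is the gradient of a function on $\mathbb R^d$ with positive definite Hessian, so $\theta_n\to\theta$.

**Assumption (Regularity).** Each of these is used only where stated.

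- **D.1** For each $\theta$ there are $b\in(1,\infty)$ and $C<\infty$ such that $\|\phi-F_\phi(\theta)\|_{L^b(\mu_\theta)}\le C\|\nabla\phi\|_{L^q(\mu_\theta)}$ for all $\phi\in C_c^\infty$.
- **D.2** Distinct points of the support of $\nu$ are at distance at least some $\Delta>0$.

The results are the following.

- **Submanifolds (Theorem 4.2).** The rule is universally consistent on every countable union of differentiable submanifolds.
- **Exponential families (Theorem 4.8).** Under C.1–C.2, it is universally consistent if $p=1$, or if $d=1$ and $p\le2$. It is so for all $p$ and $d$ under either D.1 or D.2.
- **Sharpness (Theorem 4.10).** If $p>1$ and $d\ge2$, or if $p>2$ and $d=1$, it fails on a family satisfying C.1–C.2.

## 3 Background

### 3.1 Optimal Transport

The cost $D(\mu,\mu')$ is the minimum of $\int|x-y|^p\,d\pi$ over couplings $\pi$ of $\mu$ and $\mu'$. We use these standard facts.

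- **(T1)** [22] The spaces $\mathcal P_p$ and $V$ are separable, and $\|\mu-\mu'\|_V=W_1(\mu,\mu')\le W_p(\mu,\mu')$. The function $D(\mu,\cdot)$ is convex under mixtures. Couplings with a common marginal can be glued. On the line, the monotone coupling is optimal.
- **(T2)** [22, Theorem 5.10] For $\mu,\mu'\in\mathcal P_p$ there are an optimal coupling $\pi$ and Borel potentials $\varphi,\psi:\mathbb R^m\to[-\infty,\infty)$ with $\varphi(x)+\psi(y)\le|x-y|^p$ everywhere and equality $\pi$-a.e.
- **(T3)** [2, Theorem 8.3.1] Let $p>1$. If a weakly continuous curve in $\mathcal P_p$ solves $\partial_s\sigma_s+\operatorname{div}(v_s\sigma_s)=0$, then $W_p(\sigma_0,\sigma_1)\le\int_0^1\|v_s\|_{L^p(\sigma_s)}\,ds$.
- **(T4)** [2, Theorem 8.2.1] Let $p>1$, $z\in L^p(\mu;\mathbb R^m)$ and $\operatorname{div}(z\mu)=0$. There is a process $(X_t)_{t\in[0,1]}$ with $X_t\sim\mu$ and $X_t=X_0+\int_0^tz(X_s)\,ds$.

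### 3.2 Stars and Metric Dimension

**Definition 3.1.** Points $y_1,\dots,y_M$, $M\ge2$, of a metric space $(\mathcal X,\mathsf d)$ form a *star* with *hub* $a\in\mathcal X$ and *radii* $r_i=\mathsf d(y_i,a)$ if
$$\mathsf d(y_i,y_j)>\max(r_i,r_j)\qquad\text{for all }i\ne j.$$
A set $Z$ is *finite-dimensional in $\mathcal X$* if, for some $s>0$, the stars with points in $Z$, hub in $\mathcal X$ and radii below $s$ have bounded size.

The radii of a star are necessarily positive. If several closed balls share a point and none contains the centre of another, their centres form a star. Thus Definition 3.1 gives the notion of finite metric dimension used in [15, 17].

**Theorem 3.2** ([3, 19] with [7, 8]; see [17, Section 3]). *If a separable metric space $\mathcal X$ is a countable union of sets that are finite-dimensional in $\mathcal X$, then the $k$-NN rule is universally consistent on $\mathcal X$.*

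For the negative results we use a version of the construction in [15, 18].

**Lemma 3.3.** *Let $K$ be a nonempty compact metric space in which every nonempty open set contains stars of every size, together with their hubs. Let $k_n/n\to0$ and $\delta\in(0,1)$. Then some law on $K\times\{0,1\}$ has $R^*=0$ and $\limsup_n\mathbb ER_n\ge1-\delta$.*

*Proof.* We construct families $\mathcal C_l$ of $N_l$ disjoint compact cells with nonempty interior, starting from $\mathcal C_0=\{K\}$. Given $\mathcal C_l$, put $\alpha_l=\delta2^{-l-1}/N_l$ and choose $n_l>l$ with
$$\mathbb P\big(\mathrm{Bin}(n_l,\alpha_l)<k_{n_l}\big)\le2^{-l}.$$
In each $C\in\mathcal C_l$, choose an open subset whose diameter is less than the distance from $C$ to the other cells. Inside this subset take a star of size $2^{l+1}n_l$ with hub $a_C$, and disjoint closed balls of radius at most $2^{-l}$ around its points. These balls form $\mathcal C_{l+1}$. The star inequalities are strict. So if the balls are small enough, every point of a child of $C$ is strictly closer to $a_C$ than to any other cell of $\mathcal C_{l+1}$.

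Let $P_0$ be the probability measure giving mass $1/N_l$ to each cell of $\mathcal C_l$, for all $l$. It has no atoms. Hence the law
$$(1-\delta)P_0\otimes\delta_0+\sum_{l\ge0}\sum_{C\in\mathcal C_l}\alpha_l\,\delta_{(a_C,1)}$$
has Bayes risk zero.

Consider a test point with label $0$, lying in a child $C'$ of $C\in\mathcal C_l$. With probability at least $1-2^{1-l}$, a sample of size $n_l$ contains $k_{n_l}$ copies of $(a_C,1)$ and no point of $C'$ with label $0$. All $k_{n_l}$ nearest neighbours then have label $1$. Therefore $\mathbb ER_{n_l}\ge(1-\delta)(1-2^{1-l})$. ∎

## 4 Proofs

We first treat submanifolds and give two criteria for differentiability. We then turn to exponential families. Constants $c,C>0$ may change from line to line.

### 4.1 Differentiable Submanifolds

The first lemma converts the tangent norm into finitely many test functions.

**Lemma 4.1.** *Let $p>1$ and $\varepsilon\in(0,1)$. A differentiable submanifold is a countable union of sets $Z$, each admitting a finite set $\Phi\subset C_c^\infty$ such that, for all $y,y'\in Z$,*
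$$\max_{\phi\in\Phi}\|\nabla\phi\|_{L^q(y)}\le1,\qquad\max_{\phi\in\Phi}\int\phi\,d(y'-y)\ge(1-\varepsilon)W_p(y,y').\tag{2}$$

*Proof.* Fix a countable set $\mathcal D\subset C_c^\infty$ that is dense for $\|\nabla\cdot\|_\infty$, and fix $\theta$. By B.1 and compactness of the unit sphere, there is a finite set $\Phi$ with $\|\nabla\phi\|_{L^q(\mu_\theta)}<1$ for all $\phi\in\Phi$ and
$$\max_{\phi\in\Phi}\nabla F_\phi(\theta)\cdot h\ge(1-\varepsilon/3)\|h\|_\theta\qquad\text{for all }h.$$
By B.1 and B.2, there is an integer $J$ such that
$$\max_{\phi\in\Phi}\int\phi\,d(\mu_{\theta+h}-\mu_\theta)\ge(1-\varepsilon/2)W_p(\mu_\theta,\mu_{\theta+h})\qquad\text{for }|h|<1/J.$$
Replacing $\phi$ by $\phi'$ changes the integral by at most $\|\nabla(\phi-\phi')\|_\infty W_p(\mu_\theta,\mu_{\theta+h})$. We may therefore take $\Phi\subset\mathcal D$, with $1-\varepsilon$ in place of $1-\varepsilon/2$.

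There are only countably many pairs $(\Phi,J)$. Group the parameters by this pair, and divide each group into countably many sets of diameter less than $1/J$. The images of these sets satisfy (2). ∎

**Theorem 4.2 (Submanifolds).** *Every differentiable submanifold is a countable union of sets that are finite-dimensional in the whole of $\mathcal P_p$. Consequently, the $k$-NN rule is universally consistent on every countable union of differentiable submanifolds.*

*Proof.* The second statement follows from the first and Theorem 3.2. For the first, we use Stone's cone inequality. If $U_1,U_2$ are unit vectors in a normed space, $\|U_1-U_2\|\le1$ and $r_1\ge r_2\ge0$, then
$$\|r_1U_1-r_2U_2\|\le(r_1-r_2)+r_2\|U_1-U_2\|\le r_1.\tag{3}$$

**Step 1: set-up for $p>1$.** The space of $\mathbb R^m$-valued $L^p$ random variables is uniformly convex, with a modulus independent of the probability space. Choose $\varepsilon\in(0,1/4)$ so that unit vectors with $\|(U_1+U_2)/2\|_p\ge1-4\varepsilon$ satisfy $\|U_1-U_2\|_p\le1$.

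Take $Z$ and $\Phi$ from Lemma 4.1. Let $H\ge1$ bound the gradients and Hessians of the functions in $\Phi$. With $\alpha=\min(p,2)$, they satisfy
$$|\phi(x+v)-\phi(x)-\nabla\phi(x)\cdot v|\le2H|v|^\alpha.\tag{4}$$
Choose $s>0$ so small that $2Hs^{\alpha-1}\le\varepsilon$, and that $\|\nabla\phi\|_{L^q(a)}\le1+\varepsilon$ for all $\phi\in\Phi$ and all $a$ within distance $s$ of $Z$. This is possible because $|\nabla\phi|^q$ is Lipschitz.

Consider a star in $Z$ with hub $a\in\mathcal P_p$ and radii below $s$. Let $y_*$ be a point with the smallest radius $r$. Call $y_i$ *near* if $r_i\le Hr/\varepsilon$, and *far* otherwise.

**Step 2: near points.** Apply the map $y\mapsto(\int\phi\,dy)_{\phi\in\Phi}$. By (2), the images of the near points are $(1-\varepsilon)r$-separated in the maximum norm. They lie within $H^2r/\varepsilon$ of the image of $a$. A volume comparison bounds their number in terms of $|\Phi|$, $H$ and $\varepsilon$.

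**Step 3: far points.** Since $W_p(y_i,y_*)>r_i$, each far point has some $\phi\in\Phi$ with
$$\int\phi\,d(y_i-a)\ge(1-\varepsilon)r_i-Hr\ge(1-2\varepsilon)r_i.$$
Suppose two far points $y_1,y_2$ share the same $\phi$, with $r_1\ge r_2$. Gluing optimal couplings gives random vectors $X\sim a$ and $X+r_iU_i\sim y_i$ with $\|U_i\|_p=1$. By (4),
$$\mathbb E[\nabla\phi(X)\cdot U_i]\ge1-2\varepsilon-2Hr_i^{\alpha-1}\ge1-3\varepsilon.$$
Hölder's inequality now gives
$$\|(U_1+U_2)/2\|_p\ge\frac{1-3\varepsilon}{1+\varepsilon}\ge1-4\varepsilon.$$
Hence $\|U_1-U_2\|_p\le1$, and (3) yields $W_p(y_1,y_2)\le r_1$. This contradicts the definition of a star. So there are at most $|\Phi|$ far points.

**Step 4: the case $p=1$.** Put $\varepsilon=1/12$. Approximate $L_\theta$ from a countable dense set of linear maps $\mathbb R^d\to V$. As in Lemma 4.1, $\mathcal S$ splits into countably many sets, on each of which a single $L$ satisfies
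$$\|\mu_{\theta'}-\mu_\theta-L(\theta'-\theta)\|_V\le\varepsilon\|L(\theta'-\theta)\|_V.$$
Consider a star $y_i=\mu_{\theta_i}$ in one such piece, with hub $a\in\mathcal P_1$ and smallest radius $r$ attained at $\theta_*$.

For the points with $r_i\le r/\varepsilon$, the vectors $L\theta_i$ are $r/2$-separated and form a set of diameter at most $3r/\varepsilon$. The range of $L$ has dimension at most $d$, so their number is bounded.

For any other point, $\|L(\theta_i-\theta_*)\|_V\le2r_i$. The unit vector $U_i=(y_i-a)/r_i$ is therefore within $3\varepsilon=1/4$ of $L(\theta_i-\theta_*)/r_i$. Cover the ball of radius $2$ in the range of $L$ by finitely many sets of diameter $1/2$. If two indices fell in the same set, we would have $\|U_i-U_j\|_V\le1$, and (3) would again give a contradiction. ∎

### 4.2 Two Criteria for Differentiability

To prove B.2 it suffices to consider sequences $h_n=t_nu_n$ with $t_n\downarrow0$ and unit vectors $u_n\to u$, and to show that
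$$\limsup_n t_n^{-1}W_p(\mu_\theta,\mu_{\theta+h_n})\le\|u\|_\theta.\tag{5}$$
In both propositions we fix $\theta$ and write $\mu=\mu_\theta$.

**Proposition 4.3 (Densities).** *Let $p>1$, assume D.1, and let $b'$ be conjugate to $b$. Suppose that $\mu_{\theta+h}=f_h\mu$, where $f_h=1+h\cdot S+o(|h|)$ in $L^{b'}(\mu)$ and the components of $S$ are linearly independent in $L^{b'}(\mu)$. Then B.1 and B.2 hold at $\theta$.*

*Proof.* For $g\in L^{b'}(\mu)$ with mean zero, D.1 gives
$$\|g\|_*:=\sup\Big\{\int\phi g\,d\mu:\ \phi\in C_c^\infty,\ \|\nabla\phi\|_{L^q(\mu)}\le1\Big\}\le C\|g\|_{L^{b'}(\mu)}.$$
By the Hahn–Banach theorem, $g$ is *represented* by a field $v$ with $\|v\|_{L^p(\mu)}=\|g\|_*$, meaning that $\int\phi g\,d\mu=\int\nabla\phi\cdot v\,d\mu$ for all $\phi\in C_c^\infty$.

We have $\nabla F_\phi(\theta)=\int\phi S\,d\mu$, so $\|h\|_\theta=\|h\cdot S\|_*$. This is finite, and it vanishes only if $h\cdot S=0$ a.e. Thus B.1 holds.

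Since $(f_{h_n}-1)/t_n\to u\cdot S$ in $L^{b'}(\mu)$, these functions are represented by fields $v_n\to v$ in $L^p(\mu)$, where $\|v\|_{L^p(\mu)}=\|u\|_\theta$. The curve $\sigma_s=(1-s+sf_{h_n})\mu$ solves the continuity equation with velocity $t_nv_n/(1-s+sf_{h_n})$. By (T3),
$$t_n^{-1}W_p(\mu,\mu_{\theta+h_n})\le\int_0^1\Big(\int\frac{|v_n|^p}{(1-s+sf_{h_n})^{p-1}}\,d\mu\Big)^{1/p}ds.$$
The integrand is at most $C(1-s)^{-1/q}$, and it tends to $\|v\|_{L^p(\mu)}$ for every $s<1$. Dominated convergence gives (5). ∎

**Proposition 4.4 (Displacements).** *Let $p>1$, and let $B:\mathbb R^d\to L^p(\mu;\mathbb R^m)$ be linear with*
$$W_p\big(\mu_{\theta+h},(\mathrm{Id}+Bh)_\#\mu\big)=o(|h|).$$
*Then $\|\cdot\|_\theta$ is a seminorm and B.2 holds. If also $\operatorname{div}((Bh)\mu)\ne0$ for all $h\ne0$, then B.1 holds.*

*Proof.* The Taylor bound (4) gives $\nabla F_\phi(\theta)\cdot h=\int\nabla\phi\cdot Bh\,d\mu$. This proves everything except B.2.

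By the Hahn–Banach theorem, $Bu=v+z$ with $\|v\|_{L^p(\mu)}=\|u\|_\theta$ and $\operatorname{div}(z\mu)=0$. For the process in (T4),
$$W_p\big(\mu,(\mathrm{Id}+tBu)_\#\mu\big)\le\|X_0+tBu(X_0)-X_t\|_p\le t\|u\|_\theta+\int_0^t\|z(X_s)-z(X_0)\|_p\,ds.$$
For any bounded Lipschitz field $\tilde z$, the last integrand is at most
$$2\|z-\tilde z\|_{L^p(\mu)}+s\operatorname{Lip}(\tilde z)\|z\|_{L^p(\mu)}.$$
Such fields are dense in $L^p(\mu)$, so the integral is $o(t)$. Since $Bu_n\to Bu$, (5) follows. ∎

### 4.3 Consistency on Exponential Families

Assume C.1 and fix $\theta$. Put $\mu=\mu_\theta$, $S=T-\int T\,d\mu$ and $\omega(x)=1+|x|$. Then
$$\mu_{\theta+h}=f_h\mu,\qquad f_h=e^{h\cdot S-A(h)},\qquad A(h)=\log\int e^{h\cdot S}d\mu.$$
Since $\mathcal S$ is open and $\Lambda\subset\mathcal P_p$,
$$\int\omega^pe^{\eta|S|}\,d\mu<\infty\qquad\text{for some }\eta>0.\tag{6}$$
It follows that $f_h=1+h\cdot S+O(|h|^2)$, both in $L^1(\omega^p\mu)$ and in every $L^{b'}(\mu)$ with $b'<\infty$. In particular, $\theta\mapsto\mu_\theta$ is continuous in $W_p$, and B.3 holds with $L_\theta h=(h\cdot S)\mu$. As $W_p\ge W_1$,
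$$G(h):=D(\mu_\theta,\mu_{\theta+h})\ge c|h|^p\qquad\text{for small }h.\tag{7}$$

For $p>1$ the tangent norm may be infinite. We then use Kantorovich potentials in place of smooth test functions.

**Lemma 4.5.** *Let $p>1$. For small $h$, the potentials $(\varphi_h,\psi_h)$ of the pair $(\mu,\mu_{\theta+h})$ can be chosen so that*
$$\|\varphi_h/\omega\|_{L^q(\mu)}+\|\psi_h/\omega\|_{L^q(\mu_{\theta+h})}\le C.\tag{8}$$
*With $S_h=S-\nabla A(h)$, the quantities*
$$\xi_h=\int\psi_hS_h\,d\mu_{\theta+h},\qquad Q_h=\int\psi_h\big(S_hS_h^\top-\nabla^2A(h)\big)d\mu_{\theta+h}$$
*are uniformly bounded. For small $h$ and $u$,*
$$G(h+u)\ge G(h)+\xi_h\cdot u+\tfrac12u^\top Q_hu-C|u|^3.\tag{9}$$

*Proof.* The $p$-th moments are uniformly bounded for small $h$. Hence (T2) has a pair of equality $(x_0,y_0)$ with $|x_0|+|y_0|\le C$. Normalise so that $\psi_h(y_0)=0$. For every pair of equality $(x,y)$,
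$$|x-y|^p-|x-y_0|^p\le\psi_h(y)\le|x_0-y|^p-|x_0-y_0|^p.$$
Thus $|\psi_h(y)|/\omega(y)\le C(\omega(x)+\omega(y))^{p-1}$. Raise this to the power $q$ and integrate against the optimal coupling to bound the second term in (8). The first is symmetric, since $|\varphi_h(x_0)|\le C$.

Hölder's inequality now gives, for every function $w$,
$$\int|\psi_hw|\,d\mu_{\theta+h}\le C\|\omega w\|_{L^p(\mu_{\theta+h})}.\tag{10}$$
With (6), this bounds $\xi_h$ and $Q_h$. The potentials are admissible for every pair of measures, so
$$G(h+u)\ge\int\varphi_h\,d\mu+\int\psi_h\frac{f_{h+u}}{f_h}\,d\mu_{\theta+h},$$
with equality at $u=0$. Expand $f_{h+u}/f_h$ to second order in $u$. The remainder is at most $C|u|^3(1+|S|)^3e^{|u||S|}$. By (6) and (10), its contribution is $O(|u|^3)$. ∎

Taking $u=-h$ in (9) gives
$$\xi_h\cdot h\ge G(h)+\tfrac12h^\top Q_hh-C|h|^3.\tag{11}$$
At $p=2$, the lower bound (7) has the same order as the term involving $Q_h$. The next lemma handles this critical case. Let $\mathcal G$ be the class of Borel functions $\psi$ such that $|\psi(x)-\psi(y)|\le|x-y|^p$ for all $x,y$ in some set of full $\nu$-measure.

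**Lemma 4.6.** *Let $p>1$. If $F_\psi$ is constant on $\mathcal S$ for every $\psi\in\mathcal G$, then $Q_h\to0$ as $h\to0$.*

*Proof.* Let $h_n\to0$. By (8), after passing to a subsequence,
$$\varphi_{h_n}/\omega\rightharpoonup\varphi/\omega,\qquad f_{h_n}^{1/q}\psi_{h_n}/\omega\rightharpoonup\psi/\omega\qquad\text{weakly in }L^q(\mu).$$
Consequently,
$$\int\psi_{h_n}w_n\,d\mu_{\theta+h_n}\to\int\psi w\,d\mu\qquad\text{whenever }\omega w_nf_{h_n}^{1/p}\to\omega w\text{ in }L^p(\mu).\tag{12}$$
The choice $w_n=1$ gives $\int(\varphi+\psi)\,d\mu=\lim G(h_n)=0$.

Let $E$ be any Borel set on which $|x|+|S|$ is bounded. The choice $w_n=\mathbf 1_E/f_{h_n}$ gives $\int_E\psi_{h_n}d\mu\to\int_E\psi\,d\mu$. Integrate $\varphi_{h_n}+\psi_{h_n}\le0$ over such sets, and integrate the constraint in (T2) over their products. In the limit,
$$\varphi+\psi\le0\quad\mu\text{-a.e.},\qquad\varphi(x)+\psi(y)\le|x-y|^p\quad\mu\otimes\mu\text{-a.e.}$$
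Hence $\varphi=-\psi$ a.e., and $|\psi(x)-\psi(y)|\le|x-y|^p$ for almost every pair.

Let $\Omega_0$ consist of those $y\in\operatorname{spt}\mu$ for which this inequality holds for a.e. $x$. This set has full measure. For $y,y'\in\Omega_0$ and a.e. $x$,
$$|\psi(y)-\psi(y')|\le|x-y|^p+|x-y'|^p.$$
Taking such $x$ arbitrarily close to $y$ shows that $\psi\in\mathcal G$.

Finally, (6) and (12) give
$$Q_{h_n}\to\int\psi\big(SS^\top-\nabla^2A(0)\big)d\mu=\nabla^2F_\psi(\theta)=0.$$
Every sequence $h_n\to0$ has such a subsequence, which proves the lemma. ∎

We say that $\theta$ has the *cone property* if there are $\varepsilon,\delta>0$ such that
$$G(Re-te')\le G(Re)\tag{13}$$
for all $0\le t\le R<\delta$ and all unit vectors $e,e'$ with $|e-e'|\le\varepsilon$.

**Lemma 4.7.** *Let $p>1$. The cone property holds at $\theta$ in each of these cases:*

1. *$G(h)\ge c|h|$ for all small $h$;*
2. *$d=1$, $p\le2$ and $Q_h\to0$ as $h\to0$.*

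*Proof.* Suppose (13) fails. Choose $t$ maximising $G(Re-te')$ over $[0,R]$, and put $h=Re-te'$. Then $t>0$ and $G(h)>G(Re)$. By (9), we must have $\xi_h\cdot e'\le0$, since otherwise decreasing $t$ would increase $G$. We contradict this for suitable $\varepsilon$ and $\delta$.

In case 1, (11) gives $\xi_h\cdot h\ge c|h|/2$ and $G(h)\le C|h|$ when $\delta$ is small. Since $G(h)>cR$, we obtain $|h|\ge cR/C$. From $h=(R-t)e'+R(e-e')$ it follows that
$$(R-t)\,\xi_h\cdot e'\ge\frac{c^2R}{2C}-C\varepsilon R>0$$
for small $\varepsilon$.

In case 2, take $\varepsilon=1$. Then $e'=e$ and $h=(R-t)e\ne0$. By (7) and (11), $\xi_hh\ge c|h|^p-o(h^2)>0$ when $\delta$ is small. ∎

**Theorem 4.8 (Exponential families).** *Under C.1, the $k$-NN rule is universally consistent on $\Lambda$ in each of these cases:*

- *(a) $p=1$;*
- *(b) $p>1$ and D.1 holds;*
- *(c) C.2 and D.2 hold;*
- *(d) C.2 holds, $d=1$ and $p\le2$.*

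*In cases (a) and (b), $\Lambda$ is a differentiable submanifold.*

*Proof.* We verified B.3 and the expansion required by Proposition 4.3 after (6). Thus (a) and (b) follow from Theorem 4.2. For (c) and (d) we may assume $p>1$.

**Step 1: all but countably many parameters have the cone property.** Under D.2,
$$G(h)\ge\Delta^{p-1}W_1(\mu_\theta,\mu_{\theta+h})\ge c|h|$$
for small $h$. So Lemma 4.7(1) applies at every $\theta$.

In case (d), every $\psi\in\mathcal G$ satisfies $|\psi|\le C\omega^p$ a.e. By (6), $F_\psi$ is real analytic on the interval $\mathcal S$. Integrating against an optimal coupling gives
$$G(h)\ge|F_\psi(\theta+h)-F_\psi(\theta)|.$$
If some $F_\psi$ is not constant, its derivative has only countably many zeros, and Lemma 4.7(1) applies everywhere else. If all are constant, Lemmas 4.6 and 4.7(2) apply everywhere.

**Step 2: stars are bounded.** For an integer $J$, let $Z_J$ consist of those $\mu_\theta$ for which (13) holds with $\varepsilon=1/J$ and with some $\delta$ such that
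$$W_p(\mu_\theta,\mu_{\theta'})<1/J\ \Longrightarrow\ |\theta-\theta'|<\delta.$$
By C.2 and Step 1, these sets cover all but countably many points of $\Lambda$.

Take a star $\{\mu_{\theta_i}\}\subset Z_J$ with hub $\mu_{\theta_0}$ and radii below $1/J$. Write $\theta_0-\theta_i=R_ie_i$ with $|e_i|=1$. Suppose that $|e_i-e_j|\le1/J$ and $R_j\le R_i$ for some $i\ne j$. Since $\theta_j-\theta_i=R_ie_i-R_je_j$, the cone property at $\theta_i$ gives
$$W_p(\mu_{\theta_i},\mu_{\theta_j})\le W_p(\mu_{\theta_i},\mu_{\theta_0}),$$
a contradiction. The unit vectors $e_i$ are therefore $1/J$-separated, so $Z_J$ is finite-dimensional in $\Lambda$. Singletons are also finite-dimensional, and Theorem 3.2 applies. ∎

### 4.4 Inconsistency in the Remaining Cases

Let $p>1$. We build a family whose density has infinitely many thin necks. At a suitable scale, nearly all of the transport cost comes from the mass crossing one neck. This mass is a single linear statistic, and the statistic changes from one scale to the next.

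Write $w=(w_1,w_2)$ and $w_3=1-w_1-w_2$, and let $\triangle=\{w:w_1,w_2,w_3\ge1/4\}$. For $\lambda\in[1/4,3/4]$ and $\beta\in[0,1/2]$, let $\sigma_w^{\lambda,\beta}$ be the probability measure on $[0,6]$ whose density on the six consecutive unit intervals is
$$\lambda w_1,\quad(1-\lambda)w_2,\quad\beta w_3,\quad(1-\lambda)w_1,\quad\lambda w_2,\quad(1-\beta)w_3.$$
The third interval is the neck. The mass to its left is $\ell_\lambda(w)=\lambda w_1+(1-\lambda)w_2$.

**Lemma 4.9.** *Let $w,w'\in\triangle$, $\beta>0$ and $D_0=D(\sigma_w^{\lambda,\beta},\sigma_{w'}^{\lambda,\beta})$. With $C$ depending only on $p$,*
$$|\ell_\lambda(w-w')|-\beta\le D_0\le C\min\big(|w-w'|,\ \beta^{-p}|w-w'|^p\big).$$
*If $\ell_\lambda(w)=\ell_\lambda(w')$, then $D_0\le C(|w-w'|^p+\beta)$.*

*Proof.* Assume $\ell_\lambda(w)\ge\ell_\lambda(w')$. Every coupling moves mass at least $\ell_\lambda(w)-\ell_\lambda(w')-\beta$ from $[0,2]$ to $[3,6]$, which gives the lower bound. Leaving the common mass in place gives $D_0\le C|w-w'|$.

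Both densities are at least $\beta/8$, and the distribution functions differ by at most $C|w-w'|$. The quantile functions therefore differ by at most $C|w-w'|/\beta$. This gives the other upper bound.

For the last claim, note that $D(\sigma_w^{\lambda,\beta},\sigma_w^{\lambda,0})\le6^p\beta$. The measures $\sigma_w^{\lambda,0}$ and $\sigma_{w'}^{\lambda,0}$ have equal masses on $[0,2]$ and on $[3,6]$, and their densities there are at least $1/16$. The quantile argument on each interval bounds their cost by $C|w-w'|^p$. The triangle inequality for $W_p$ finishes the proof. ∎

**Theorem 4.10 (Sharpness).** *Suppose that $p>1$ and $d\ge2$, or that $p>2$ and $d=1$. There is a $d$-parameter exponential family on $[0,1]$ satisfying C.1–C.2, with bounded $T$ and bounded, a.e. positive densities, which has the following property. For every sequence with $k_n/n\to0$ and every $\delta\in(0,1)$, some law on $\Lambda\times\{0,1\}$ has*
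$$R^*=0\qquad\text{and}\qquad\limsup_n\mathbb ER_n\ge1-\delta.$$

*Proof.* **Step 1: the family.** Let $\kappa=1$ if $p\le2$ and $\kappa=2$ otherwise, so that $\kappa<p$. Let $(\lambda_j)$ list every rational number in $[1/4,3/4]$ infinitely often. Starting from $g_1=1$, define recursively
$$\gamma_j=g_j^{p+1},\qquad\beta_j=\rho_j^p,\qquad g_{j+1}=\rho_jg_j,$$
where $\rho_j\in(0,2^{-j}]$ is chosen so small that
$$\rho_j^{p-\kappa}\sum_{i<j}\gamma_i\beta_i^{-p}\le\gamma_j/j.\tag{14}$$
Note that $\sum_{i>j}\gamma_i\le2\rho_j^{p+1}\gamma_j$.

Dilate $\sigma_w^{\lambda_j,\beta_j}$ by $g_j$ and multiply its mass by $g_j$. Place these blocks side by side, and rescale the result to a probability measure $\mu_w$ on $[0,1]$. Then
$$\mu_w=w_1\nu_1+w_2\nu_2+w_3\nu_3,$$
where the $\nu_i$ are probability measures with bounded densities, positive on disjoint sets $E_i$ that cover $[0,1]$ up to a null set. This is an exponential family with $\nu=\nu_1+\nu_2+\nu_3$, $T=(\mathbf 1_{E_1},\mathbf 1_{E_2})$ and $\theta_i=\log(w_i/w_3)$. Take $\mathcal S$ to be an open ball containing the parameters of $\triangle$. Then C.2 holds by Remark 2.1.

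The block masses do not depend on $w$, so the monotone coupling respects the blocks. Up to a constant factor, which we suppress,
$$D(w,w'):=D(\mu_w,\mu_{w'})=\sum_j\gamma_jD\big(\sigma_w^{\lambda_j,\beta_j},\sigma_{w'}^{\lambda_j,\beta_j}\big).$$
For $w,w'\in\triangle$, Lemma 4.9 gives
$$D(w,w')\ge\gamma_j\big(|\ell_{\lambda_j}(w-w')|-\rho_j^p\big).\tag{15}$$
Suppose instead that $|w-w'|=O(\rho_j)$ and $\ell_{\lambda_j}(w)=\ell_{\lambda_j}(w')$. Estimate the terms $i<j$, $i=j$ and $i>j$ by the three upper bounds of Lemma 4.9. With (14), this gives
$$D(w,w')\le C\gamma_j\big(\rho_j^\kappa/j+\rho_j^p+\rho_j^{p+2}\big)=o(\gamma_j\rho_j^\kappa)\qquad(j\to\infty).\tag{16}$$

**Step 2: two or more parameters.** Fix an interior point $a\in\triangle$ and an integer $M$. Choose rational numbers
$$3/4>\tau_1>\lambda^{(1)}>\tau_2>\lambda^{(2)}>\dots>\tau_M>\lambda^{(M)}>1/4.$$
Put $u_i=(\tau_i-1,\tau_i)$, so that $\ell_\lambda(u_i)=\tau_i-\lambda$. For $\ell=\ell_{\lambda^{(i)}}$ we then have $\ell(u_i)>0$, while $\ell(u_l)<0$ for all $l>i$.

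We choose $y_1,\dots,y_M$ in order. At stage $i$, take a large $j$ with $\lambda_j=\lambda^{(i)}$ and set
$$y_i=a+\rho_ju_i,\qquad z_{il}=a-\rho_j\frac{\ell(u_i)}{|\ell(u_l)|}u_l\quad(l>i).$$
Then $\ell(z_{il})=\ell(y_i)$. By (15) and (16),
$$D(y_i,a)\ge\gamma_j\rho_j\big(\ell(u_i)-o(1)\big),\qquad D(y_i,z_{il})=o(\gamma_j\rho_j).$$
For large $j$ we therefore have $D(y_i,z_{il})<D(y_i,a)$ for all $l>i$. We can also ensure that $D(y_i,a)<D(y_{i-1},a)$ when $i>1$.

For $l>i$, the point $a$ lies strictly between $z_{il}$ and $y_l$. Convexity of $D(y_i,\cdot)$ now forces
$$D(y_i,y_l)>D(y_i,a)>D(y_l,a).$$
Thus the $y_i$ form a star with hub $a$, and they can be taken arbitrarily close to $a$. Lemma 3.3 applies to $K=\{\mu_w:w\in\triangle\}$.

For $d>2$, append to $T$ the indicators of $d-2$ small disjoint intervals inside $E_3$. The enlarged family, on a large ball of parameters, satisfies C.1–C.2 and contains $K$.

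**Step 3: one parameter, $p>2$.** Take $T=\mathbf 1_{E_1}-\mathbf 1_{E_2}$ and $\mathcal S=(-1,1)$. This family is the curve
$$w(t)=\frac{(e^t,e^{-t})}{1+2\cosh t},$$
which lies in $\triangle$ for $t\in I_0=[-1/10,1/10]$. We identify $t$ with $w(t)$. A computation gives
$$\frac{d}{dt}\ell_\lambda(w(t))=\frac{2+\cosh t}{(1+2\cosh t)^2}\Big(2\lambda-1+\frac{\sinh t}{2+\cosh t}\Big).$$
The last fraction has positive derivative and modulus below $1/2$ on $I_0$. Hence every open interval $I\subset I_0$ contains a nondegenerate minimum $t_0$ of $\ell_\lambda\circ w$ for some rational $\lambda\in[1/4,3/4]$.

Take a large $j$ with $\lambda_j=\lambda$ and put $y=t_0-\rho_j$. There is a point $y'=t_0+(1+o(1))\rho_j$ at which $\ell_\lambda\circ w$ has the same value as at $y$. Since $\kappa=2<p$, (15) and (16) give
$$D(y,t_0)\ge c\gamma_j\rho_j^2,\qquad D(y,y')=o(\gamma_j\rho_j^2).$$
So for large $j$ we have $y,y'\in I$ and $D(y,y')<D(y,t_0)$.

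By duality on $[0,1]$, the function $t\mapsto D(y,t)$ is a supremum of affine functions of $w(t)$ with uniformly bounded slopes. Adding $Ct^2$ therefore makes it convex. It follows that it has a negative derivative at some point of $(t_0,y')$. One-sided derivatives of a convex function are continuous at points of differentiability. Hence $D(y,\cdot)$ is strictly decreasing on some open interval $I'\subset(t_0,y')$. Shrink $I'$ until its $W_p$-diameter is smaller than its $W_p$-distance from $y$.

Repeating this construction inside $I'$ produces intervals $I\supset I_1\supset\dots\supset I_M$ and points $y_1\in I$, $y_{i+1}\in I_i$. Each $y_i$ lies to the left of $I_i$, and $D(y_i,\cdot)$ is strictly decreasing on $I_i$. Choose $a\in I_M$. For $i<l$, both $y_l$ and $a$ belong to $I_i$, and $y_l<a$. Therefore
$$D(y_i,y_l)>D(y_i,a)>D(y_l,a).$$
Every interval thus contains stars of every size, and Lemma 3.3 applies to $K=\{\mu_{w(t)}:t\in I_0\}$. ∎

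**Remark 4.11.** By Theorem 4.8(a), the rule based on $W_1$ is universally consistent on these same families. The two distances induce the same topology on them, so the failure is due to the choice of exponent alone.

## 5 Examples

### 5.1 Classical Exponential Families

Log-concave measures satisfy the $L^q$ Poincaré inequality for Lipschitz functions, for every finite $q\ge1$ [4, 5]. This inequality passes to Lipschitz images, and to changes of density bounded above and below. Hence D.1 holds with $b=q$ for the following families.

- All families of log-concave measures, including Gaussians.
- Beta and Dirichlet laws. In log-ratio coordinates they are log-concave, and the map back to the simplex is Lipschitz.
- Gamma laws. They are log-concave for shape at least one. For smaller shape the hazard rate is bounded below, so they are Lipschitz images of an exponential law.
- Von Mises–Fisher laws, which are bounded perturbations of the uniform measure on a connected sphere.

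Lattice families, such as the Poisson, geometric and multinomial families, satisfy D.2. They satisfy C.2 by Remark 2.1, since $T$ can be taken constant near each lattice point. Theorem 4.8 gives universal consistency on each of these families for every $p$.

### 5.2 Gaussian Mixtures

The next class is dense in $\mathcal P_p$ and has no bound on the number of parameters. Here it matters that Theorem 4.2 allows hubs outside the submanifold.

**Corollary 5.1.** *For every $1\le p<\infty$, the $k$-NN rule is universally consistent on the set of all finite mixtures of nondegenerate Gaussians on $\mathbb R^m$.*

*Proof.* For each $N$, mixtures of $N$ distinct components with positive weights are parameterised by an open set. By Theorem 4.2, it suffices to show that they form a differentiable submanifold. Fix one such mixture $\mu$.

For any $\eta>0$ and sufficiently small $h$, the density ratio $f_h$ and its first two derivatives in $h$ are bounded by $Ce^{\eta|x|^2}$. This follows by comparing each component with its unperturbed version. Hence $f_h=1+h\cdot S+O(|h|^2)$ in every $L^{b'}(\mu)$ with $b'<\infty$.

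The density of $(h\cdot S)\mu$ has the form $\sum_iP_ig_i$, where the $g_i$ are the component densities and the $P_i$ are polynomials. Along a generic ray, the ratio of any two distinct $g_i$ tends to zero or infinity at least exponentially. So the sum vanishes only if every $P_i$ does. This forces all variations of weights, means and covariances to vanish. Thus the components of $S$ are linearly independent. For $p=1$, the expansion in $L^2(\mu)$ now gives B.3.

For $p>1$, let $m_i$ be the mean of $\phi$ under the $i$-th component. The Gaussian Poincaré inequality gives
$$\|\phi-m_i\|_{L^q(g_i)}\le C\|\nabla\phi\|_{L^q(\mu)}.$$
All the $g_i$ are bounded below on the unit ball, so $|m_i-m_1|\le C\|\nabla\phi\|_{L^q(\mu)}$. Therefore D.1 holds with $b=q$, and Proposition 4.3 applies. ∎

### 5.3 Submanifolds Generated by Velocity Fields

The submanifolds of [1] are bi-Lipschitz for $W_2$. Along each parameter segment from $\theta$ to $\theta+h$, they solve a continuity equation whose velocity is linear in $h$, has $C^1$ norm $O(|h|)$, and varies by $O(|h|^2)$ along the segment. Write $B_\theta h$ for the initial velocity. Then $\mu_{\theta+h}$ is the image of $\mu_\theta$ under a flow map
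$$x\mapsto x+B_\theta h(x)+O(|h|^2).$$
Proposition 4.4 with $p=2$, together with the bi-Lipschitz bound, shows that $\operatorname{div}((B_\theta h)\mu_\theta)\ne0$ for $h\ne0$. The same proposition then gives B.1 and B.2 for every $p>1$. By Theorem 4.2, the $k$-NN rule is universally consistent on countable unions of these submanifolds for all $1<p<\infty$, with no assumption on the law of the parameter.
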